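# From Sensing to Self-Reinforcement: What the Dimension of an ES-Active Subspace Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

ASEBO (Choromanski et al., 2019) chooses its sensing subspace by PCA of its own gradient estimates, and the dimension of this subspace is read as the intrinsic dimension of the objective. We analyze this feedback loop and show that the reading fails. Let $\delta$ be the fraction of variance that the PCA discards. For every objective, as long as no single estimate dominates the covariance, sampling noise stops the dimension from shrinking by more than a fraction $O(\delta)$ per memory window, or below order $1/\delta$. Conversely, a subspace that fits the gradients well is eroded at that same rate until its dimension is $O(1/\delta)$.

For stationary gradients and slow forgetting we find the limit exactly. In $\mathbb R^d$, the published algorithm settles between about $1/(2\delta)$ and $1/\delta$ for every gradient distribution of rank $o(\delta d)$. With the published threshold, ranks 1 and 100 give the same curve. A debiased version settles at a dimension that reflects estimator variance. A modification using one more direction per iteration recovers the true PCA dimension.

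## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a function that we can only evaluate. Evolution strategies (ES) estimate its gradient by finite differences along random directions, and need order $d$ of them for constant relative error. Fewer suffice if the gradients lie near a known low-dimensional *active subspace* [2]. Several methods bias their directions toward a subspace for this reason [3, 4, 5].

ASEBO [1] aims to learn both the subspace and its dimension. It keeps a decaying covariance of its gradient estimates, retains the $r$ leading eigenvectors that explain a fraction $1-\delta$ of the variance, and builds the next estimate from $r$ directions. Its authors interpret $r$ as the intrinsic dimensionality of the gradient space. Their theorems, however, take the subspace as given. In the algorithm, the PCA receives data that were sampled using its own output. What does $r$ measure in this loop?

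We find two opposing effects.

- **Inertia.** A constant fraction of each estimate's energy inside the subspace is isotropic noise. A retained direction therefore collects variance even if $F$ does not depend on it (Theorem 3.1).
- **Erosion.** A discarded direction stops collecting this noise. Its variance decays, which lets the threshold discard another direction (Theorem 3.2).

Both theorems are nonasymptotic and allow the gradients to depend arbitrarily on the past. Where both apply, and the memory is at least of order $d$, the dimension after $n$ memory windows is of order $\max\{de^{-\Theta(\delta n)},1/\delta\}$. This expression does not involve $F$. Theorem 3.3 gives the exact limit for stationary gradients, and Theorem 3.4 gives a repair.

**Closed-loop versus open-loop PCA:** For non-adaptive random projections, the isotropic bias of the empirical covariance is known and can be subtracted [6]. Covariance learning by ES has also been analyzed with a fixed sampling law [7]. Adaptive sensing of a principal eigenvector is treated in [8], where the rank is fixed at one. Erosion resembles the collapse of models refitted to their own samples [9], although here it comes from the threshold and persists as the memory grows. We know of no earlier analysis of the dimension that such a sensing loop selects. Our proofs use a resolvent potential as in [10], the PAC-Bayesian method for smallest eigenvalues [11], and the ODE method of stochastic approximation [12].

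## 2 The ES-Active Subspace Loop

### 2.1 Preliminaries

For a symmetric matrix $A$ with eigenvalues $\mu_1(A)\ge\dots\ge\mu_d(A)$, put
$$\mathrm{tail}_j(A)=\sum_{i>j}\mu_i(A),\qquad \dim_\delta(A)=\min\{j:\mathrm{tail}_j(A)\le\delta\operatorname{tr}A\}.$$
By Ky Fan's principle, $\mathrm{tail}_j(A)$ is the minimum of $\operatorname{tr}PA$ over orthogonal projections $P$ of rank $d-j$. It is therefore concave, monotone and Lipschitz. The threshold of [1] is $1-\delta=0.995$. We assume $d>1/\delta$ throughout.

We work in the limit of a vanishing smoothing parameter, where an antithetic pair of evaluations returns a directional derivative of $F$. The gradient $g_t$ at iteration $t$ may depend on the past in any way, so the optimizer need not be specified.

### 2.2 The Algorithm

Fix a decay rate $\lambda\in(0,1)$, a warm-up length $l$ and $\beta\in(0,1/2]$.

> **Algorithm 1.** Set $\mathrm{Cov}_0=0$. For $t=0,1,\dots$:
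>
> 1. If $t<l$, set $r_t=d$ and $p_t=1$. Otherwise set $r_t=\dim_\delta(\mathrm{Cov}_t)$ and choose any $p_t\in[\beta,1-\beta]$. Fix an ordered eigenbasis of $\mathrm{Cov}_t$, and let $S_t$ be the span of its first $r_t$ vectors.
> 2. Independently for $j\le r_t$, pick the block $V=S_t$ with probability $p_t$, and $V=S_t^\perp$ otherwise. Draw $\omega_j$ uniformly from the unit sphere of $V$, and an independent scalar $\rho_j$.
> 3. Set $x_t=\frac1{r_t}\sum_j\rho_j\langle g_t,\omega_j\rangle\omega_j$ and $\mathrm{Cov}_{t+1}=\lambda\mathrm{Cov}_t+(1-\lambda)x_tx_t^\top$.

The freedom in $p_t$ covers the bandit rule of [1]. Write $d_V$, $\pi_V$ and $\Pi_V$ for the dimension, probability and projection of a block, and $g^V=\Pi_Vg_t$. We index the two blocks by $S$ and $\perp$. Two estimators appear in [1]:

- The **published** estimator, from its Algorithm 1, has $\rho_j\sim\chi^2(d)$.
- The **debiased** estimator, from its Section 3, has $\rho_j\sim\chi^2(d_V)/\pi_V$.

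### 2.3 Signal and noise in one estimate

Let $\mathbb E_t$ condition on everything before step 2, including $g_t$ and $p_t$. With $r=r_t$ and $\bar x=\mathbb E_tx_t=\sum_V\kappa_Vg^V$,
$$\mathbb E_t[x_tx_t^\top]=\Big(1-\frac1r\Big)\bar x\bar x^\top+\sum_V\sigma_V\Big(\|g^V\|^2\Pi_V+2g^V(g^V)^\top\Big).\tag{1}$$
The coefficients are:

| estimator | $\kappa_V$ | $\sigma_V$ |
|---|---|---|
| published | $\pi_Vd/d_V$ | $\pi_Vd(d+2)/\big(r\,d_V(d_V+2)\big)$ |
| debiased | $1$ | $1/(r\pi_V)$ |

The term proportional to $\Pi_S$ is the noise that reinforces the current subspace. We also write $w_V=2+(1-1/r)\kappa_V^2/\sigma_V$.

## 3 Theoretical Results

Constants $c,c_0,C>0$ depend only on $\beta$. All proofs are in the Appendix.

We measure time by the turnover of the covariance. Fix $t_0$ with $\mathrm{Cov}_{t_0}\neq0$. Let $t_{n+1}$ be the first time at which $\lambda^{-t}\operatorname{tr}\mathrm{Cov}_t$ is at least twice its value at $t_n$, and call $[t_n,t_{n+1})$ *epoch* $n$. With estimates of steady size, an epoch lasts about $(\log2)/(1-\lambda)$ iterations.

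The following are conditions on a single iteration $t$.

**Assumption 1 (memory $M$).** $(1-\lambda)\|x_t\|^2\le\lambda\operatorname{tr}(\mathrm{Cov}_t)/M$, where $M\ge2$.

**Assumption 2 (the subspace fits).** $\|g^\perp\|^2\le c_0\,\delta\,\Theta(r_t)\|g^S\|^2$. Here $\Theta(r)=(d-r)^2/(rd)$ for the published estimator and $\Theta(r)=r/d$ for the debiased one.

Assumption 1 can be checked during a run. With estimates of comparable size, it holds for $M$ of order $1/(1-\lambda)$ once that many have been collected.

### 3.1 Inertia and erosion for arbitrary objectives

Both theorems below hold for both estimators.

**Theorem 3.1 (inertia).** Let $\delta\le c$, and let $m\le c\min\{M,d\}$ and $N$ be positive integers. Outside an event of probability $3Ne^{-cM}$, the following holds. If $r_s\ge m$ throughout epoch $0$, then
$$r_t\ \ge\ \max\big\{me^{-C\delta n},\ \min\{m,c/\delta\}\big\}$$
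for every $t$ in an epoch $n\le N$ such that Assumption 1 holds on $[t_0,t)$.

Epoch $0$ may be placed inside the warm-up, where $r_s=d$. Even on a linear function, halving the dimension from $m$ then takes order $1/\delta$ epochs, and the floor lasts for a time exponential in $M$.

**Theorem 3.2 (erosion).** Let $t_0\ge l$. Outside an event of probability $(N+1)e^{-c\delta M}$,
$$r_t\ \le\ d\,e^{-\delta n/4}+4/\delta$$
for every $t$ in an epoch $n\le N$ such that Assumptions 1 and 2 hold on $[t_0,t)$.

For the published estimator, Assumption 2 is weak. If $r_t\le c_0\delta d/4$, it holds whenever $S_t$ captures half of $\|g_t\|^2$. Thus, under Assumption 1, there is no objective on which ASEBO can keep such a subspace at a dimension between $1+4/\delta$ and $c_0\delta d/4$ for more than $\lceil(4/\delta)\log d\rceil$ epochs, except with the stated probability.

### 3.2 The limiting dimension

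**Assumption 3 (stationarity).** Each $g_t$ is drawn independently of the past from one law with finite fourth moment, and $G=\mathbb E\,g_tg_t^\top$ has trace one. Moreover $l=\lceil1/(1-\lambda)\rceil$, $p_t=p$ for $t\ge l$, and $\delta<p(1-p)/12$.

This covers linear objectives, random linear objectives, and the setting of [2], where parameters are drawn from a fixed density. The dimension one would like to find is $\dim_\delta(G)$.

Write $\mu_i=\mu_i(G)$. If $S$ is spanned by $r$ leading eigenvectors of $G$, the average of (1) over $g_t$ is diagonal, with entries
$$m_i(r)=\sigma_V\big(w_V\mu_i+\operatorname{tr}\Pi_VG\big),\qquad V=S\text{ if }i\le r,\quad V=S^\perp\text{ if }i>r.$$
The case $r=d$ refers to the warm-up. Define
$$\Delta_j(r)=\sum_{i>j}m_i(r)-\delta\sum_im_i(r),\qquad r^*=\max\{r<d:\Delta_{r-1}(r)\ge0\}.\tag2$$
We exclude the finitely many $\delta$ for which some $\Delta_{r-1}(r)$ vanishes.

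Let $r_{\rm noise}$ be the largest $r$ with $w_S+r\le1/\delta$. It does not depend on $G$. Since $pr\le w_S\le pr+3$ for both estimators,
$$\frac1{(1+p)\delta}-4\ \le\ r_{\rm noise}\ \le\ \frac1{(1+p)\delta}.$$

Put $t(\tau)=l+\lfloor\tau/(1-\lambda)\rfloor$. We say that the loop *descends to* $r$ if there is a deterministic nonincreasing step function $\bar r$, with final value $r$, such that $r_{t(\tau)}\to\bar r(\tau)$ in probability as $\lambda\to1$, for all but finitely many $\tau\ge0$.

**Theorem 3.3.** Suppose that Assumption 3 holds.

1. For either estimator, if $\operatorname{rank}G\le r_{\rm noise}$, the loop descends to $r^*=r_{\rm noise}$. The whole curve $\bar r$ is independent of $G$.
2. For the published estimator, if $\operatorname{rank}G\le\zeta\beta^3\delta d/12$ with $\zeta\le1/2$, the loop descends to $r^*$, and
$$r_{\rm noise}\le r^*\le\frac1{(1-\zeta)\delta}.$$
3. For the debiased estimator, let
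$$R=\frac1\delta+\min_{1\le r\le d}\Big\{r+\frac d\delta\,\mathrm{tail}_r(G)\Big\}$$
and suppose $R\le\beta d/16$. Then $cR\le r^*\le CR$. For every sufficiently large $\tau$, we have $r_{t(\tau)}\in\{r^*,r^*+1\}$ with probability tending to one.

In each case, the distance from $S_{t(\tau)}$ to the set of subspaces spanned by leading eigenvectors of $G$ tends to zero in probability.

So the loop finds leading directions, but it does not count them as intended. Part 3 has a useful reading. By the variance formula of [1], a leading subspace of dimension $r\le d/2$ gives a single-direction second moment of order $r+d\,\mathrm{tail}_r(G)$. The quantity $R$ optimizes the same trade-off, with the tail weighted by $1/\delta$.

### 3.3 A rule that finds the PCA dimension

The two effects suggest removing the noise inside $S_t$ and giving the complement its true energy. Keep the warm-up. Afterwards, query an orthonormal basis of $S_t$ and one uniform unit vector $\omega\in S_t^\perp$, and update the covariance with
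$$x_t=g^S+\sqrt{d-r_t}\,\langle g_t,\omega\rangle\,\omega.\tag3$$
The same $r_t+1$ directions give the optimizer the unbiased estimate $g^S+(d-r_t)\langle g_t,\omega\rangle\omega$.

**Theorem 3.4.** Suppose that Assumption 3 holds and that no tail of $G$ equals $\delta$. With rule (3), the loop descends to $k=\dim_\delta(G)$, and $\bar r(\tau)=k$ for all $\tau>\log\big(1+3/(\delta-\mathrm{tail}_k(G))\big)$.

## 4 Examples

Take $\delta=0.005$ as in [1], and $p=0.9$, the largest value allowed by its choice $\beta=0.1$. The table lists the limits given by Theorems 3.3 and 3.4. They are computed from (2); we ran no simulations.

| spectrum of $G$ | $\dim_\delta(G)$ and rule (3) | published | debiased |
|---|---|---|---|
| rank 1, $d=1000$ | 1 | 103 | 104 |
| flat of rank 100, $d=1000$ | 100 | 103 | 104 |
| flat of rank 2100, $d$ large | 2090 | 200 | 2099 or 2100 |

In the last row, the published subspace meets the 99.5% threshold on its own data while capturing less than 10% of the gradient energy. The debiased estimator can err in the other direction. If $\mu_i\propto i^{-2}$, then $\dim_\delta(G)$ stays bounded as $d$ grows, while $r^*$ grows like $\sqrt d$.

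## 5 Conclusion

While its subspace fits the gradients, the dimension reported by ASEBO is governed by elapsed time and by the PCA threshold. Debiasing makes it reflect estimator variance, and rule (3) makes it the PCA dimension in the stationary limit.

These results do not dispute the benchmark performance in [1], and the dimension can still rise when the subspace fits badly. The exact values require $\lambda\to1$. The constants in Theorems 3.1 and 3.2 are not optimized and give no numerical prediction at $\lambda=0.995$.

## APPENDIX: Proofs of the Theoretical Results

### A.1 Moments of the estimators

For $\omega$ uniform on the sphere of $V$,
$$\mathbb E\langle g,\omega\rangle\omega=\frac{g^V}{d_V},\qquad\mathbb E\langle g,\omega\rangle^2\omega\omega^\top=\frac{\|g^V\|^2\Pi_V+2g^V(g^V)^\top}{d_V(d_V+2)}.$$
Averaging $r$ independent terms gives (1). Put $e^V=\mathbb E_t\|\Pi_Vx_t\|^2$ and $\nu^V=\sigma_V\|g^V\|^2$. Then
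$$\mathbb E_t[x_tx_t^\top]\succeq\sum_V\nu^V\Pi_V,\qquad e^V=(w_V+d_V)\nu^V.\tag4$$
For both estimators, $\kappa_V^2/(3r\pi_V)\le\sigma_V\le\kappa_V^2/(r\pi_V)$. The lower bound gives $w_V\le3r$, so
$$e^V\le4d_V\nu^V\quad\text{whenever }d_V\ge r.\tag5$$
Jensen's inequality and the upper bound give
$$e^S\ge\kappa_S^2\|g^S\|^2,\qquad e^\perp\le\frac{3d}{\beta r}\kappa_\perp^2\|g^\perp\|^2\le\frac{3\kappa_S^2}{\beta^3\Theta(r)}\|g^\perp\|^2.\tag6$$
The last step uses $\kappa_\perp/\kappa_S\le r/(\beta(d-r))$ for the published estimator.

**Lemma A.1.** There is $K=K(\beta)\ge1$ such that, for every matrix $L$ fixed before step 2, the variable $Z=\|Lx_t\|^2$ satisfies $\mathbb P_t(Z\ge\frac12\mathbb E_tZ)\ge1/(4K)$. Consequently, with $c_1=1/(12K)$,
$$\mathbb E_te^{-\theta Z}\le e^{-c_1\theta u}\quad\text{if }0\le u\le\mathbb E_tZ,\ \theta\ge0\text{ and }\theta u\le1.\tag7$$

*Proof.* A Gaussian polynomial $f$ of degree at most two satisfies $\mathbb E|f|^4\le81(\mathbb E|f|^2)^2$ [13, Theorem 5.10]. By Minkowski's inequality, so does a vector of such polynomials. Apply this to $\rho_j$, and to $\langle g,z\rangle Lz$ with $z\sim\mathcal N(0,\Pi_V)$. The inequality passes from $z$ to $\omega=z/\|z\|$, because $\|z\|$ is independent of $\omega$ and $\mathbb E\|z\|^8\ge(\mathbb E\|z\|^4)^2$.

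Mixing the blocks costs a factor $1/\beta$. Hence one summand $X=\rho\langle g,\omega\rangle L\omega$ has $\mathbb E\|X\|^4\le K_0(\mathbb E\|X\|^2)^2$, with $K_0=81^2/\beta$. Expanding the fourth power of the centered sum gives
$$\mathbb E_t\|L(x_t-\bar x)\|^4\le3r^{-2}\,\mathbb E\|X-\mathbb EX\|^4\le48K_0\big(\mathbb E\|X\|^2/r\big)^2.$$
Both $\|L\bar x\|^2$ and $\mathbb E\|X\|^2/r$ are at most $\mathbb E_tZ$. So $\mathbb E_tZ^2\le K(\mathbb E_tZ)^2$, and the Paley–Zygmund inequality gives the first claim. Finally,
$$\mathbb E_te^{-\theta Z}\le1-\frac{1-e^{-\theta u/2}}{4K}\le1-c_1\theta u.\qquad\square$$

### A.2 Inertia

Put $A_t=\lambda^{-t}\mathrm{Cov}_t$ and $y_t=\sqrt{(1-\lambda)\lambda^{-t-1}}\,x_t$. Then $A_{t+1}=A_t+y_ty_t^\top$, and Assumption 1 reads $\|y_t\|^2\le\operatorname{tr}(A_t)/M$.

When studying epoch $n$, we condition on the past at $t_n$ and rescale so that $\operatorname{tr}A_{t_n}=1$. Set $\gamma=2/M$. Assumption 1 gives $\|y_s\|^2\le\gamma$ in this epoch, and $1\le\sum_s\|y_s\|^2\le2$ if the epoch ends. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $e^a$ with probability at most $e^{-a}$.

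**Lemma A.2.** Let $B=\lceil4096/c_1\rceil$, $\epsilon=c_1/(320B)$ and $1\le j\le\epsilon^2\min\{M,d\}$. Outside an event of probability $3e^{-\epsilon/\gamma}$, the following holds. If epoch $n$ ends, and both Assumption 1 and $r_s\ge j$ hold throughout it, then
$$\mathrm{tail}_i(A_{t_{n+1}})\ge\epsilon(1-i/j)\quad\text{for all }0\le i\le j.$$

*Proof.* It suffices to show that $\mathrm{tail}_j(A_{t_{n+1}})\ge\epsilon$ or $\mu_j(A_{t_{n+1}})\ge\epsilon/j$.

Let $J=Bj$, so that $J\le\min\{M,d/2\}$. Let $P_s$ project onto the eigenvectors of $A_s$ with index above $J$. Write $e_s=\mathbb E_s\|y_s\|^2$ and $\ell_s=\mathbb E_s\|P_sy_s\|^2$. Take $e^V$ and $\nu^V$ in the scale of $y_s$, and put $\nu_s=\nu^S$. We claim that
$$e_s\le8\ell_s+4J\nu_s.\tag8$$
The block $S_s$ contributes at least $(r_s-J)_+\nu_s$ to $\ell_s$, and $e^S\le4r_s\nu_s$ by (5). The complement contributes $e^\perp$ if $r_s\ge J$. Otherwise it contributes at least $(d-J)\nu^\perp\ge e^\perp/8$, by (4) and (5). This proves (8).

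Multiply $e_s,\ell_s,\nu_s$ by $\min\{1,\gamma/e_s\}$, and mark the results with a tilde. Then (8) still holds, $\tilde\ell_s\le\tilde e_s\le\gamma$, and $\tilde\nu_s\le\gamma/r_s$. The inequality $e^u\le1+2u$ on $[0,1]$ and (7) give two exponential supermartingales, both with parameter $1/\gamma$. Outside two events of probability $e^{-\epsilon/\gamma}$, sums over the epoch therefore satisfy
$$\sum\min\{\|y_s\|^2,\gamma\}\le2\sum\tilde e_s+\epsilon,\qquad\sum\|P_sy_s\|^2\ge c_1\sum\tilde\ell_s-\epsilon.$$
The first bound gives $\sum\tilde e_s\ge1/4$. By (8), one of two cases occurs.

**Case 1: $\sum\tilde\ell_s\ge1/64$.** Let $b=2/J\ge\gamma$ and $\Phi(A)=b\operatorname{tr}A(A+bI)^{-1}$. During the epoch, eigenvalues with index above $J$ are at most $b$. By the Sherman–Morrison formula,
$$\Phi(A_{s+1})-\Phi(A_s)=\frac{b^2y_s^\top(A_s+bI)^{-2}y_s}{1+y_s^\top(A_s+bI)^{-1}y_s}\ge\frac{\|P_sy_s\|^2}8.$$
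Hence $\Phi(A_{t_{n+1}})\ge c_1/1024$. Since $\Phi(A)\le jb+\mathrm{tail}_j(A)$ and $jb\le c_1/2048$, we get $\mathrm{tail}_j(A_{t_{n+1}})\ge\epsilon$.

**Case 2: $\sum\tilde\nu_s\ge1/(32J)$.** The leading eigenspace moves, so we first transfer it to a fixed space. We define $j\times j$ matrices $W_s$, starting from $W_{t_n}=0$, such that $\mu_i(W_s)\le\mu_i(A_s)$ for $i\le j$. Let the isometry $U_s$ send an ordered eigenbasis of $W_s$ to the first $j$ eigenvectors of $A_s$, and put
$$W_{s+1}=W_s+U_s^\top y_sy_s^\top U_s.$$
Then $W_{s+1}\preceq U_s^\top A_{s+1}U_s$, so Cauchy interlacing preserves the eigenvalue inequalities.

If $r_s\ge j$, then $U_sv\in S_s$ and $\mathbb E_s\langle U_sv,y_s\rangle^2\ge\nu_s\|v\|^2$ for every $v\in\mathbb R^j$. Let $\theta=j/\gamma$ and $Q_0=\mathcal N(0,\epsilon I/j)$. By (7) and Fubini's theorem,
$$Z_t=\int\exp\Big(-\theta v^\top W_tv+c_1\theta\min\{\|v\|^2,1\}\sum_{t_n\le s<t}\tilde\nu_s\mathbf 1_{\{r_s\ge j\}}\Big)\,dQ_0(v)$$
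is a supermartingale. Outside a third event of probability $e^{-\epsilon/\gamma}$, we have $\log Z_t\le\epsilon/\gamma$ for all $t$.

Let $W=W_{t_{n+1}}$, let $v_0$ be a unit eigenvector for $\mu_j(W)$, and let $Q_1=\mathcal N(v_0,\epsilon I/j)$. Then $\mathrm{KL}(Q_1\|Q_0)=j/(2\epsilon)$, $Q_1(\|v\|\ge1)\ge1/2$ and $\operatorname{tr}W\le2$. The inequality $\log\int e^fdQ_0\ge\int f\,dQ_1-\mathrm{KL}(Q_1\|Q_0)$ yields
$$\mu_j(W)\ge\frac{c_1}{64J}-\frac{2\epsilon}j-\frac1{\epsilon M}-\frac\epsilon j\ge\frac\epsilon j.\qquad\square$$

**Proof of Theorem 3.1.** Let $\eta=6\delta/\epsilon$, which is at most $1/2$ for small $c$. Define deterministic levels $j_0=m$ and $j_{n+1}=j_n-\lfloor\eta j_n\rfloor$. Apply Lemma A.2 to each epoch $n<N$ at level $j_n$.

Suppose that $r_s\ge j_n$ throughout epoch $n$, and let $t$ lie in epoch $n+1$. In the scale of epoch $n$, $\operatorname{tr}A_t\le6$. If $r_t<j_n$, monotonicity of the tail gives
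$$\epsilon(1-r_t/j_n)\le\mathrm{tail}_{r_t}(A_t)\le6\delta.$$
Since $r_t$ is an integer, $r_t\ge j_{n+1}$, and the induction continues. Finally, $j_n\ge me^{-2\eta n}$. The level drops only when it is at least $1/\eta$, and then by at most half, so also $j_n\ge\min\{m,1/(2\eta)\}$. $\square$

### A.3 Erosion

**Proof of Theorem 3.2.** Take $c_0=c_1\beta^3/48$. By (6), Assumption 2 implies $e^\perp\le c_1\delta e_s/16$. Let $y_s^\perp$ be the projection of $y_s$ onto $S_s^\perp$, and let $D_t=\sum_{t_0\le s<t}\|y_s^\perp\|^2$.

*The complement receives little energy.* In a rescaled epoch, put $\theta=1/(4K\gamma)$ and
$$H_s=\exp\big(\theta\|y_s^\perp\|^2-\theta\delta\|y_s\|^2/8\big)\,\mathbf 1\{\|y_s\|^2\le\gamma\text{ and Assumption 2 holds at }s\}.$$
If $e_s>2\gamma$, Lemma A.1 gives $\mathbb E_sH_s\le e^{1/(4K)}(1-1/(4K))\le1$. If $e_s\le2\gamma$ and Assumption 2 holds, then Cauchy–Schwarz, $e^u\le1+2u$ and (7) give
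$$\mathbb E_sH_s\le\exp\big(2\theta e^\perp-c_1\theta\delta e_s/8\big)\le1.$$
By Ville's inequality, all partial products of the $H_s$ in the epoch are at most $e^{\theta\delta/8}$, except with probability $e^{-\delta M/(64K)}$. Undoing the rescaling and summing over epochs, we obtain
$$D_t\le\frac\delta8\operatorname{tr}A_t+\frac\delta8\sum_{i\le n}\operatorname{tr}A_{t_i}\le\frac\delta2\operatorname{tr}A_t$$
at all times covered by the theorem. The rest of the proof is deterministic.

*The dimension decreases.* Let $X_j(t)=\mathrm{tail}_j(A_t)-D_t$, and call $j$ *admissible* at $t$ if $X_j(t)\le\frac\delta2\operatorname{tr}A_t$. In that case $r_t\le j$, so the last $d-j$ eigenvectors of $A_t$ lie in $S_t^\perp$. Ky Fan's principle gives
$$\mathrm{tail}_j(A_{t+1})\le\mathrm{tail}_j(A_t)+\|y_t^\perp\|^2.$$
Thus $X_j$ does not increase, and $j$ remains admissible.

If $j$ is admissible at $t_n$, it follows that $X_j(t_{n+1})\le\frac\delta4\operatorname{tr}A_{t_{n+1}}$. The $i$ smallest of the first $j$ eigenvalues carry at most a fraction $i/j$ of the trace. Hence $j-\lfloor\delta j/4\rfloor$ is admissible at $t_{n+1}$, and this number is at most $(1-\delta/4)j+1$. Iterating from $j=d$ proves the bound. $\square$

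### A.4 The slow-forgetting limit

Under Assumption 3, let $\mathcal M(S)$ be the second moment of $x_t$ given $S_t=S$, averaged also over $g_t$. In each dimension it is a polynomial in $\Pi_S$.

Call a basis *aligned* if it is an ordered orthonormal eigenbasis of $G$. If $S$ is spanned by its first $r$ vectors, then $\mathcal M(S)$ is diagonal in that basis, with entries $m_i(r)$. On each block, these entries are a strictly increasing affine function of $\mu_i$. The next lemma uses only these facts, bounded fourth moments and the warm-up, so it also applies to rule (3).

**Lemma A.3.** Suppose that

- (a) for $r^*\le r<d$ we have $m_r(r)\ge m_{r+1}(r)$, strictly if $\mu_r>\mu_{r+1}$;
- (b) $\Delta_{r^*-1}(r^*)>0$ and $\Delta_{r^*-1}(d)>0$.

Let $r^\circ=r^*$ if $\Delta_{r^*}(r^*)<0$, and $r^\circ=\min\{r^*+1,d-1\}$ otherwise. Then, on bounded intervals of $\tau$ and with probability tending to one, $r_{t(\tau)}\ge r^*$ and the eigenbasis of $\mathrm{Cov}_{t(\tau)}$ is within $o(1)$ of an aligned basis. The process $\max\{r_t,r^\circ\}$ descends to $r^\circ$, along a curve determined by the numbers $\Delta_j(r)$ with $j,r\ge r^\circ$.

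*Proof.* Let $h=1-\lambda$ and fix a bounded interval of $\tau$. Terms $o(1)$ tend to zero in probability, uniformly on this interval. Let $t_-$ be the first time with $r_t<r^*$.

For martingale differences $\xi_s$ with bounded second moments, Doob's inequality applied to $h\sum_s\lambda^{-s}\xi_s$ gives
$$h\sum_{s<t}\lambda^{t-1-s}\xi_s=o(1).\tag9$$
Therefore $\mathrm{Cov}_l=(1-e^{-1})\mathcal M(\mathbb R^d)+o(1)$, where $\mathcal M(\mathbb R^d)=(1+1/d)G+I/d$. Also
$$\mathrm{Cov}_t=\lambda^{t-l}\mathrm{Cov}_l+h\sum_{l\le s<t}\lambda^{t-1-s}\mathcal M(S_s)+o(1),\tag{10}$$
and the weights in (10) sum to one.

**Step 1: alignment.** For $a>0$, let $\mathcal K$ consist of the symmetric matrices that commute with $G$ and whose spectrum on each eigenspace of $G$ lies at least $a$ above their spectrum on the next lower one. This set is convex. By (a), we can choose $a$ so that $\mathcal K$ contains $(1-e^{-1})\mathcal M(\mathbb R^d)$, and $\mathcal M(S)$ for every $S$ spanned by $r\ge r^*$ leading eigenvectors of $G$.

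Let $\varepsilon_t$ be the operator-norm distance from $\mathrm{Cov}_t$ to its nearest point $A\in\mathcal K$. By Weyl's inequality, the $i$-th eigenvector $u_i$ of $\mathrm{Cov}_t$ satisfies $\|(A-\mu_i(A)I)u_i\|\le2\varepsilon_t$. So $u_i$ is within $2\varepsilon_t/a$ of the $\mu_i$-eigenspace of $G$. Projecting and orthonormalizing gives an aligned basis within $O(\varepsilon_t)$ of $(u_i)$.

Thus $\mathcal M(S_s)$ is within $O(\varepsilon_s)$ of $\mathcal K$ for $s<t_-$. By (10) and convexity, $\varepsilon_t\le o(1)+O(h)\sum_{l\le s<t}\varepsilon_s$. Gronwall's inequality gives $\varepsilon_t=o(1)$ for $l\le t\le t_-$.

**Step 2: a closed system for the tails.** Let $Y_j(t)=\mathrm{tail}_j(\mathrm{Cov}_t)-\delta\operatorname{tr}\mathrm{Cov}_t$, so that $r_t=\min\{j:Y_j(t)\le0\}$. Define
$$\bar Y_j(l)=Y_j(l),\qquad\bar Y_j(t+1)=\bar Y_j(t)+h\big(\Delta_j(r_t)-\bar Y_j(t)\big).$$
We claim that $Y_j=\bar Y_j+o(1)$ up to time $t_-$. The lower bound follows from (10), concavity of $\mathrm{tail}_j$, Step 1 and (a).

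For the upper bound, let $P$ project onto the last $d-j$ eigenvectors of $\mathrm{Cov}_s$. Then
$$\mathrm{tail}_j(\mathrm{Cov}_{s+1})\le\lambda\,\mathrm{tail}_j(\mathrm{Cov}_s)+h\|Px_s\|^2.$$
By Step 1, the mean of $\|Px_s\|^2$ given the past is $\sum_{i>j}m_i(r_s)+o(1)$. Now iterate and use (9). This argument allows the threshold to cut through a repeated eigenvalue of $G$.

**Step 3: crossings.** We have $Y_{j-1}(t)-Y_j(t)=\mu_j(\mathrm{Cov}_t)\ge\lambda^{t-l}\mu_d(\mathrm{Cov}_l)$. So with probability tending to one, all these gaps exceed $4\eta$ for some fixed $\eta>0$, which we may take as small as we like. Consequently,
$$|\bar Y_j(t)|\le2\eta\quad\text{implies}\quad r_t\in\{j,j+1\}.\tag{11}$$
Each $\bar Y_j$ moves by $O(h)$ per iteration.

Take $j=r^*-1$. By (b), $\bar Y_j$ starts above the band in (11). Inside the band and before $t_-$, we have $r_t=r^*$, so $\bar Y_j$ increases. Hence $\bar Y_j\ge\eta$ up to and including $t_-$. This would give $Y_j(t_-)>0$, so $t_-$ lies beyond the horizon.

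Next let $r^\circ\le j\le d-2$. The definitions give $\Delta_j(j+1)<0$ and $\Delta_j(j)<0$, where for $j>r^*$ we use $\Delta_j(j)\le\Delta_{j-1}(j)$. So inside the band, $\bar Y_j$ decreases by at least a constant times $h$ per iteration. Let $T_j$ be the first time $t\ge l$ with $r_t\le j$. Since $\bar Y_j(T_j)\le o(1)$, after $o(1/h)$ further iterations $Y_j$ is negative and remains so.

It remains to show that $h(T_j-l)$ has a deterministic limit $\tau_j$. We use downward induction, starting from $\tau_{d-1}=0$, which holds because $d>1/\delta$. Before $T_j$, apart from $o(1/h)$ iterations, $r_t$ follows the step function $\bar r$ defined by the earlier limits and continued with the value $j+1$. Hence up to $T_j$, the process $\bar Y_j$ converges uniformly to the solution of
$$\dot y=\Delta_j(\bar r(\tau))-y,\qquad y(0)=(1-e^{-1})\Delta_j(d).$$
After $\tau_{j+1}$, this solution relaxes monotonically to $\Delta_j(j+1)<0$. Let $\tau_j$ be the first $\tau\ge\tau_{j+1}$ with $y(\tau)\le0$. The solution is positive on $[\tau_{j+1},\tau_j)$ and negative after $\tau_j$. Since $T_j\ge T_{j+1}$, this gives $h(T_j-l)\to\tau_j$. $\square$

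### A.5 Evaluating the limit

**Proof of Theorem 3.3.** We bound $r^*$ and check the hypotheses of Lemma A.3. Write $q_r=\mathrm{tail}_r(G)$. In this subsection $e^S$ and $e^\perp$ are the sums of the $m_i(r)$ over the two blocks, and $e=e^S+e^\perp$. Bounds (5) and (6) hold after averaging over $g_t$.

Three facts apply to both estimators. First, $e^S=\sigma_S(w_S+r)(1-q_r)$, so
$$\frac1{w_S+r}\le\frac{m_r(r)}{e^S}\le\frac1r,\qquad\Delta_{r-1}(r)=m_r(r)-\delta e^S+(1-\delta)e^\perp.\tag{12}$$
In particular $r^*\ge r_{\rm noise}$. Second, since $\mu_{r+1}\le q_r$, condition (a) holds at $r$ whenever
$$\kappa_\perp\le\kappa_S\text{ and }3\sigma_\perp q_r<\sigma_S(1-q_r),\qquad\text{or}\qquad q_r=0.\tag{13}$$
Third, $\Delta_{r^*-1}(d)>0$ whenever $(d-r^*+1)/(2d+1)>\delta$. As $\delta<p/4$, this gives (b) whenever $r^*\le d/(1+p)$.

*Part 1.* For $r\ge r_{\rm noise}$ we have $q_r=e^\perp=0$. So for $j,r\ge r_{\rm noise}$,
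$$\Delta_j(r)=\sigma_S\big((r-j)_+-\delta(w_S+r)\big),$$
which does not depend on $G$. It follows that $r^*=r_{\rm noise}\le d/(1+p)$ and $\Delta_{r^*}(r^*)<0$. Lemma A.3 applies.

*Part 2.* Let $k=\operatorname{rank}G$. For $r\ge k$ we have $e^\perp=0$. For $r<k$ we have $q_r/(1-q_r)\le k/r$ and $\Theta(r)\ge d/(4r)$, so (6) gives
$$\frac{e^\perp}{e^S}\le\frac{12k}{\beta^3d}\le\zeta\delta.$$
Thus $\Delta_r(r)<0$ and $\Delta_{r-1}(r)/e\le1/r+\zeta\delta-\delta$ for every $r<d$. Hence $r^*\le1/((1-\zeta)\delta)\le d/2$.

For $r<k$ we also have $\kappa_\perp\le\kappa_S$ and, by (5),
$$\sigma_\perp q_r\le\frac{e^\perp}{d-r}\le4\zeta\delta\,\sigma_S(1-q_r).$$
So (13) holds for all $r<d$, and Lemma A.3 applies.

*Part 3.* For the debiased estimator,
$$m_i(r)\ge\mu_i,\qquad1-q_r\le e^S\le\frac3p,\qquad\frac drq_r\le e^\perp\le\frac{3d}{\beta r}q_r.$$
If $r\ge8R/\beta$, then $r$ exceeds the minimizer in the definition of $R$, so $q_r\le\delta R/d\le\delta$. Then
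$$\frac{\Delta_{r-1}(r)}e\le\frac1r+\frac{6d\,q_r}{\beta r}-\delta\le\Big(\frac\beta8+\frac68-1\Big)\delta<0.$$
Hence $r^*<8R/\beta\le d/2$.

Now take $r=r^*+1$. From $\Delta_{r-1}(r)<0$ we get $e^\perp<\delta e$, and then
$$\sum_{i\ge r}m_i(r)<\delta e\le\frac{\delta e^S}{1-\delta}\le\frac{4\delta}p.$$
The left side is at least $dq_r/r$, so $R\le1/\delta+(1+4/p)r$. Together with $r^*\ge r_{\rm noise}$, this gives $r^*\ge cR$.

The left side is also at least $q_{r^*}$, so $q_{r^*}<(1-p)/3$. This implies (13) for all $r^*\le r<d$, and Lemma A.3 applies. $\square$

**Proof of Theorem 3.4.** For rule (3) and $r<d$,
$$m_i(r)=\mu_i\quad(i\le r),\qquad m_i(r)=\frac{q_r+2\mu_i}{d-r+2}\quad(i>r).$$
Condition (a) holds because $m_{r+1}(r)\le\mu_{r+1}$. The entries in the complement sum to $q_r$, so $\Delta_j(r)=q_j-\delta$ for $j\le r<d$. Therefore $r^*=k$ and $\Delta_k(k)<0<\Delta_{k-1}(k)$.

Adding a positive multiple of $I$ to $G$ cannot decrease the fraction of the trace in any tail. So $\Delta_{k-1}(d)>0$, and Lemma A.3 applies.

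Finally, $\Delta_k(r)=q_k-\delta$ for all $k\le r<d$. Hence the limit of $\bar Y_k$ is at most $3e^{-\tau}-(1-e^{-\tau})(\delta-q_k)$, which is negative in the stated range of $\tau$. $\square$
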